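# Sorting Counts Each Parameter Twice: Nearly Riskless Backtests from Rank-and-Mask Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many months of data it takes before a sorted long-short portfolio can no longer turn noise into a nearly riskless backtest. A linear combination of $p$ portfolios loses this ability once $T>p$. We show that, in large cross-sections, a quantile sort on a score with $p$ coefficients keeps it exactly when $T\le 2p-2$. In that range, with probability bounded away from zero, the best in-sample Sharpe ratio grows with the number of stocks $n$ at the rate $n^{(p-1)/(T-1)}$. The differentiable rank-and-mask layer of AlphaGlass has the same threshold. For $p<T\le 2p-2$ and fixed temperatures, however, it overfits at the strictly faster rate $n^{(p-1)/(2(T-p))}$. For decile sorts on many Gaussian characteristics, one additional month takes the probability of divergence from nearly one to zero. Each pervasive factor with loadings linear in these characteristics lowers the threshold by one month.

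JEL Classification: G11, C14, C58

Keywords: Portfolio sorts, Sharpe ratio, backtest overfitting, differentiable ranking, Gaussian random fields

## 1 Introduction

An investor who maximizes a sample Sharpe ratio can overfit its denominator as well as its numerator. For linear rules, the extreme case is well understood. With $p$ base portfolios and $T\le p$ months, some combination earns the same return in every month. With $T>p$, this is impossible outside a null event. Much of empirical asset pricing, however, combines characteristics first and then sorts on the resulting score.

The AlphaGlass model of Bell et al. (2026) makes this distinction concrete. It fits an additive score by maximizing the Sharpe ratio of the sorted portfolio itself, and it replaces the sort by a smooth rank-and-mask layer during training. This raises a basic question: at what sample length does a sort stop being able to eliminate its own sample variance, and does smoothing help?

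We obtain four results. First, a hard sort on $p$ coefficients has an unbounded in-sample Sharpe ratio in large cross-sections, with positive probability, exactly when $T-1<2(p-1)$. Each of the $p-1$ free parameters therefore absorbs two monthly constraints. We also determine the exact rate of divergence. Below the threshold, adding stocks makes the spurious performance larger.

Second, the soft layer has the same threshold whenever its mask blurs a vanishing fraction of the ranks. At fixed temperatures, it overfits by a polynomial factor more than the sort it approximates.

Third, for decile sorts on many Gaussian characteristics, the transition is one month wide. The probability of divergence tends to one at $T=2p-2$ and is zero at $T=2p-1$.

Fourth, the effect survives pervasive factor risk. With $K$ factors, the threshold is $2p-K-2$.

The relevant range includes common research designs. Bell et al. (2026) use 91 characteristics and 120 training months. Even one coefficient per characteristic puts the threshold at 180 months. Their theory addresses a different regime: it compares soft and hard weights at a fixed parameter, proves consistency as $T$ grows with a bounded cross-section, and gives an oracle inequality whose complexity term is left unevaluated.

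For linear rules, the maximized sample Sharpe ratio is studied by Gibbons et al. (1989) and Kan et al. (2024). Varga-Haszonits et al. (2016) describe the transition at one observation per asset, and Chang et al. (2026) study zero-variance portfolios beyond it. Novy-Marx (2015), the closest work in motivation, shows that combining signals in sample inflates $t$-statistics. Cattaneo et al. (2020) develop inference for sorts on given characteristics, and Barendse and Cheng (2026) do so for smoothed sorts on separately trained forecasts. To our knowledge, neither the threshold nor the rates for an optimized sort have been derived. The factor two in Cover (1965) has a different source, since it counts linear inequalities, whereas a constant return path imposes equalities.

Our proofs draw on Gaussian random fields. The Brownian roughness of criteria built from indicators is familiar from Kim and Pollard (1990). It is also known that a $d$-parameter Brownian field in $\mathbb R^m$ hits points exactly when $m<2d$; for the critical case, see Dalang et al. (2017) and Hakiki et al. (2026), who build on Talagrand (1995). We adapt their covering method. These results do not give finite-$n$ rates or hitting probabilities near one. For smooth random equations on high-dimensional spheres, Subag (2023) and Montanari and Subag (2023) obtain high-probability solvability by second moments, necessarily with at most $d$ equations. We reach $2d-1$ equations for the rough field generated by a decile sort.

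Section 2 sets up the model. Section 3 states the main results, Section 4 adds common factors, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Signals and portfolio weights

There are $n$ stocks in each of $T\ge2$ months. Stock $l$ has features $z_{l,t}\in\mathbb R^p$, $p\ge2$, and subsequent return $r_{l,t}$. Its score is $s_{l,t}=\theta^\top z_{l,t}$. The parameter set $\Theta$ is either the unit sphere or a pair of antipodal closed caps of positive radius. Fix $q\in(0,1/2)$ and let $k=\lfloor qn\rfloor$.

The *hard* portfolio assigns weight $1/k$ to the $k$ highest scores and $-1/k$ to the $k$ lowest, breaking ties by index.

The *soft* portfolio follows Section 2.2 of Bell et al. (2026). Let $\sigma$ be the logistic function and, suppressing $t$, put

$$\operatorname{rank}_l=1+\sum_{j\ne l}\sigma\Big(\frac{s_l-s_j}{\tau_{\rm rank}}\Big),\qquad M^H_l=\sigma\Big(\frac{\operatorname{rank}_l-\operatorname{rank}^H}{\tau}\Big),\qquad M^L_l=\sigma\Big(\frac{\operatorname{rank}^L-\operatorname{rank}_l}{\tau}\Big).$$

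Here $\operatorname{rank}^H$ and $\operatorname{rank}^L$ are the $k$th largest and $k$th smallest soft ranks. The weights are $w_l=M_l^H/\Sigma^H-M_l^L/\Sigma^L$, where $\Sigma^H$ and $\Sigma^L$ are the sums of the masks. We fix $\tau_{\rm rank}>0$. The mask temperature $\tau$, measured in ranks, may depend on $n$.

Let $\widehat{\rm SR}(\theta)$ be the sample mean of $w_t(\theta)^\top r_t$ divided by its sample standard deviation, both computed with divisor $T$. Set it to $+\infty$ if the standard deviation vanishes. We study

$$S_n=\sup_{\theta\in\Theta}\widehat{\rm SR}(\theta),$$

written $S_n^{\rm hard}$ or $S_n^{\rm soft}$, as $n\to\infty$ with $p$ and $T$ fixed.

### 2.2 Assumptions

- **Assumption A1 (Returns).** $r_{l,t}=f_t+\mu_{l,t}+\varepsilon_{l,t}$. The market return $f_t$ is arbitrary, the $\varepsilon_{l,t}$ are i.i.d. $N(0,1)$ and independent of $(z,\mu)$, and $\sum_{l,t}\mu_{l,t}^2=O_P(1)$.

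- **Assumption A2 (Features).** Within each month, the $z_{l,t}$ are i.i.d. with law $\mathsf P$. Dependence across months is unrestricted. For $\theta\in\Theta$, the score $\theta^\top z$ has a density bounded by $L$. The halfspaces $H_\theta=\{\theta^\top z>\kappa_\theta\}$ of mass $q$ satisfy $\mathsf P(H_\theta\triangle H_{\theta'})\le L|\theta-\theta'|$.

- **Assumption A3 (Every coefficient matters at the cutoff).** There is $\gamma>0$ with the following property. For each $\theta\in\Theta$, unit $v\perp\theta$, and $\kappa$ with $|\mathsf P(\theta^\top z>\kappa)-q|\le\gamma$, some $\beta$ satisfies, for all $0<\delta\le\gamma$,
$$\mathsf P(\kappa<\theta^\top z<\kappa+\delta,\ v^\top z<\beta-\gamma)\ge\gamma\delta,\qquad \mathsf P(\kappa-\delta<\theta^\top z<\kappa,\ v^\top z>\beta+\gamma)\ge\gamma\delta .$$

A1 includes pure noise. It also allows expected returns and weak factors whose effect on a diversified portfolio is comparable to its idiosyncratic risk. A3 excludes redundant coefficients, so that $p$ is the correct parameter count.

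### 2.3 Additive signals

The assumptions cover linear scores and additive scores with sparse interactions.

**Proposition 1 (Admissible signals).** *A2 and A3 hold for i.i.d. cross-sections in each of the following cases.*

1. *$z\sim N(0,I_p)$ and $\Theta$ is the sphere.*
2. *$z=z(x)$, where $x\in[0,1]^N$ has a density bounded above and away from zero, and:*
   - *each coordinate of $z$ is a sum of Lipschitz main effects and pairwise interactions, and three characteristics enter no interaction;*
   - *the coordinates of $z$ and the constant function are linearly independent;*
   - *the first coordinate is $\sum_i x_i$, with $q$- and $(1-q)$-quantiles in $[2,N-2]$;*
   - *$\Theta$ consists of sufficiently small caps around $\pm(1,0,\dots,0)$.*

Families of the second kind arise by freezing the hidden layers of an AlphaGlass network and training its output weights. Our lower bounds on $S_n$ pass to any larger class that contains such a family.

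## 3 Theoretical properties

We say that $S_n$ *has order* $a_n$ if $S_n=O_P(a_n)$ and $\liminf_n\mathbb P(S_n\ge ca_n)>0$ for some $c>0$.

### 3.1 Hard sorts

**Theorem 1 (Doubled threshold).** *Assume A1–A3.*

1. *If $T\ge2p-1$, then $S_n^{\rm hard}=O_P(1)$.*
2. *If $T\le 2p-2$ and the features are bounded, then $S_n^{\rm hard}$ has order $n^{(p-1)/(T-1)}$.*

*For unbounded features, the lower bound in part 2 still holds. The upper bound holds with $nR_n$ in place of $n$, for any $R_n\ge1$ such that $\mathbb P(\max_{l,t}|z_{l,t}|\le R_n)\to1$.*

The intuition is as follows. Rotating $\theta$ by a small angle $\vartheta$ replaces about $n\vartheta$ stocks, each with fresh noise. The portfolio return therefore moves by about $\sqrt\vartheta$ standard deviations, compared with $\vartheta$ for a linear rule. At resolution $\eta$, the sort offers about $\eta^{-2(p-1)}$ different return paths. Each lies within $\eta$ of a constant path with probability about $\eta^{T-1}$.

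The rate also has a multiple-testing interpretation. The family contains $O_P(n^{p-1})$ distinct strategies. Below the threshold, the Bonferroni bound over all of them has the correct order, even though neighboring strategies differ by a single exchange of stocks.

### 3.2 Soft sorts

**Theorem 2 (Overfitting of the soft layer).** *Assume A1–A3 with bounded features. Let $\tau\ge\tau_0>0$ and $\tau/n\to0$.*

1. *If $T\ge2p-1$, then $S_n^{\rm soft}=O_P(1)$.*
2. *If $p<T\le2p-2$, then $S_n^{\rm soft}$ has order $(n/\tau)^{(p-1)/(2(T-p))}$.*

In the range of part 2, $2(T-p)<T-1$. This has two consequences.

- *Smoothing can increase overfitting.* At fixed temperatures, $S_n^{\rm soft}/S_n^{\rm hard}$ grows polynomially with probability bounded away from zero. The soft layer remains rough at angles above $\tau/n$ and adds continuous fine-tuning below that scale.
- *The mask must widen with the universe.* The soft rate falls to the hard rate only when $\tau$ reaches order $n^{(2p-T-1)/(T-1)}$.

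For $p=91$ and $T=120$, the hard exponent is $90/119\approx0.76$ and the soft exponent is $90/58\approx1.55$. The break-even temperature has order $n^{0.51}$.

### 3.3 Decile sorts on many characteristics

Theorem 1 leaves open whether divergence is typical. To address this, define

$$\Pi(p,T)=\lim_{b\downarrow0}\ \liminf_{n\to\infty}\ \mathbb P\big(S_n^{\rm hard}\ge b\,n^{(p-1)/(T-1)}\big).$$

**Theorem 3 (One-month transition).** *Assume A1 with $\mu=0$, take the Gaussian design of Proposition 1, and fix $q\le1/10$. Then*

$$\lim_{p\to\infty}\ \min_{2\le T\le2p-2}\Pi(p,T)=1,\qquad\text{while}\qquad \Pi(p,T)=0\ \text{ for all }T\ge2p-1 .$$

Thus, with many characteristics and a large enough universe, almost every noise sample of $2p-2$ months contains a nearly riskless decile strategy. Any nonsingular covariance of the characteristics gives the same conclusion, because a linear change of coordinates leaves the family of hard sorts unchanged.

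## 4 Common factors

Pervasive factors dominate the variance of a typical sorted portfolio, so one might expect them to remove an effect driven by idiosyncratic noise. Following Kelly et al. (2019), let loadings be linear in characteristics:

$$r_{l,t}=f_t+F_t^\top Bz_{l,t}+\varepsilon_{l,t}.\tag{1}$$

The matrix $B$ is $K\times p$ with rank $K\le p-2$. We condition on the factor path $F=(F_1,\dots,F_T)^\top$ and assume that $[\mathbf 1,F]$ has rank $K+1$. The $z_{l,t}\sim N(0,I_p)$ and $\varepsilon_{l,t}\sim N(0,1)$ are all independent, and $\Theta$ is the sphere.

**Theorem 4 (One month per factor).** *In model (1), $S_n^{\rm hard}=O_P(1)$ if $T\ge2p-K-1$. If $T\le2p-K-2$, then*

$$\lim_{x\to\infty}\liminf_{n\to\infty}\mathbb P(S_n^{\rm hard}>x)\ \ge\ \Pi(p-K,T-K)>0,$$

*where $\Pi$ refers to pure noise with Gaussian features and $\Pi(\cdot,1)=1$.*

The optimizer spends $K$ parameters on near factor neutrality. Each of these can still absorb one monthly constraint through a small residual exposure, while each remaining parameter absorbs two. With $p=91$ and $T=120$, divergence remains possible with as many as 60 factors. For decile sorts, its probability tends to one as $p-K\to\infty$.

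## 5 Conclusion

Parameter counts taken from linear portfolio choice understate the ability of a sort to suppress sample variance by a factor of two. A differentiable layer with a narrow mask retains this ability and strengthens it.

The results have limits. They take $n\to\infty$ first, with constants that depend on $p$ and $T$, so they do not give a numerical Sharpe ratio for a particular universe. They use Gaussian idiosyncratic noise. We prove the one-month transition only for $q\le1/10$, which leaves quintile sorts open. Finally, the results concern the global maximum of the unpenalized objective. They do not contradict the out-of-sample evidence of Bell et al. (2026), but they suggest that penalties, pruning, and early stopping are essential parts of that estimator.

# Appendix

## A Preliminary results

Put $d=p-1$, $m=T-1$, and $h=\tau/n$. Positive constants $c,C$ may change from line to line but do not depend on $n$ or $\theta$, and $n$ is large. Let $\hat\kappa^H$ and $\hat\kappa^L$ be the $k$th largest and $k$th smallest scores in a month. Statements about the long leg apply to the short leg on replacing $\theta$ by $-\theta$.

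*Reduction to noise.* The market return cancels. Given $(z,\mu)$, adding $\mu$ shifts a standard Gaussian vector, and the likelihood ratio in either direction has second moment $e^{|\mu|^2}$. By Cauchy–Schwarz and A1, a sequence of events has probability tending to zero with the shift if and only if it does without it. We therefore set $\mu=0$.

*Normalization.* Let $e_t(\theta)=\sqrt{k/2}\,w_t(\theta)$ and $X_t^n(\theta)=e_t(\theta)^\top\varepsilon_t$. Let the columns of the $T\times m$ matrix $U$ be an orthonormal basis of $\mathbf 1^\perp$. Then

$$\widehat{\rm SR}=G^n/|Y^n|,\qquad G^n=T^{-1/2}\mathbf 1^\top X^n,\qquad Y^n=U^\top X^n.\tag{A.1}$$

For hard sorts $|e_t|=1$, so $(G^n(\theta),Y^n(\theta))$ is standard normal given the features.

*The soft layer.* We have $\operatorname{rank}_l=\frac12+n\Psi_\theta(s_l)$, where $\Psi_\theta(x)=n^{-1}\sum_j\sigma((x-s_j)/\tau_{\rm rank})$. With bounded features and $x$ in a bounded interval, $c\le\Psi_\theta'\le C$, and both $\Psi_\theta$ and $\Psi'_\theta$ are $C$-Lipschitz in $(x,\theta)$. Write $M_l^H=\sigma(y_l)$ with $y_l=(\Psi_\theta(s_l)-\Psi_\theta(\hat\kappa^H))/h$. Order statistics of the scores are Lipschitz in $\theta$, so

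$$c|s_l-\hat\kappa^H|\le h|y_l|\le C|s_l-\hat\kappa^H|,\qquad |y_l(\theta)-y_l(\theta')|\le \frac{C|\theta-\theta'|}{h},\qquad \frac k2\le\Sigma^H\le n.\tag{A.2}$$

*The limit field.* Put $\psi_\theta=(1_{H_\theta}-1_{H_{-\theta}})/\sqrt{2q}$ and $\xi(\theta,\theta')=\langle\psi_\theta,\psi_{\theta'}\rangle_{L^2(\mathsf P)}$. Let $X_1,\dots,X_T$ be independent centered Gaussian fields with covariance $\xi$. They are continuous by A2. The field $Y=U^\top X$ consists of $m$ independent copies.

**Lemma 1 (Gaussian limit).** *$X^n$ converges weakly to $X$ in the supremum norm on $\Theta$, both for hard sorts and for soft sorts as in Theorem 2.*

*Proof.* A VC-subgraph class with square-integrable envelope is Glivenko–Cantelli and Donsker (van der Vaart and Wellner, 1996, Sections 2.4–2.6). Thus halfspace frequencies converge uniformly, and $\mathbb G_t(H)=n^{-1/2}\sum_l\varepsilon_{l,t}1_H(z_{l,t})$ is uniformly bounded in probability and asymptotically equicontinuous in $\mathsf P(H\triangle H')$.

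Almost surely, no $p+1$ stocks tie at any $\theta\in\Theta$. Otherwise one feature vector would lie in the affine hull of $p$ others, with that hull contained in a $\mathsf P$-null hyperplane. Ties are therefore negligible, and $\mathsf P(\theta^\top z>\hat\kappa^H)\to q$ uniformly. For hard sorts this gives

$$X_t^n(\theta)=(2q)^{-1/2}\big[\mathbb G_t(H_\theta)-\mathbb G_t(H_{-\theta})\big]+o_P(1)\quad\text{uniformly in }\theta .$$

The soft mask increases with the score, so $M_l^H=\int1\{s_l>x\}\,\omega_\theta(dx)$ for a probability measure $\omega_\theta$. By (A.2), this measure has mass at most $2e^{-c/\sqrt h}$ farther than $\sqrt h$ from $\hat\kappa^H$. Hence $\Sigma^H/k\to1$ uniformly, and the same expansion holds.

Tightness follows month by month. Given the features, the months are independent and Gaussian, with covariances converging to $\xi$. This identifies the joint limit. ∎

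**Lemma 2 (No zeros).** *If $m\ge2d$, then almost surely $Y$ has no zero on $\Theta$.*

*Proof.* We follow the covering and conditioning scheme of Talagrand (1995) and Dalang et al. (2017). It suffices to treat $m=2d$.

Cover $\Theta$ by finitely many Lipschitz images of $I=[0,1]^d$, and index one of them by $s\in I$. Take it small enough that $\alpha(s)=\langle\psi_s,\psi_0\rangle\ge1/2$. By A2, $\alpha$ is Lipschitz. Put

$$\chi_s=\psi_s/\alpha(s)-\psi_0,\qquad V(s)=Y(s)/\alpha(s)-Y(0).$$

Since $\chi_s\perp\psi_0$, the field $V$ is independent of $Y(0)$. Also, $Y$ has a zero exactly when $-Y(0)\in V(I)$. It is thus enough to show that $V(I)$ is Lebesgue-null.

*Step 1: Oscillations.* Let $\operatorname{osc}(s,r)=\sup_{|s'-s|_\infty\le r}|V(s')-V(s)|$. Because $\|\chi_s-\chi_{s'}\|^2\le C|s-s'|$, Dudley's entropy bound and Gaussian concentration give $\mathbb E\operatorname{osc}(s,r)^j\le C_jr^{j/2}$.

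For each $\eta>0$, we also have $\mathbb P(\operatorname{osc}(s,r)\le\eta\sqrt r)\ge c_\eta>0$. To see this, choose a net whose size is bounded independently of $r$ such that, with probability at least $1/2$, all increments to the nearest net point are at most $\eta\sqrt r/2$. Each increment from $s$ to a net point is that small with probability bounded below. These events are symmetric and convex, so their joint probability is at least the product of their probabilities (Royen, 2014).

*Step 2: A zero–one law.* Let $\ell(s)=\liminf_j2^{j/2}\operatorname{osc}(s,2^{-j})$. Step 1 and Fatou's lemma give $\mathbb P(\ell(s)\le\eta)\ge c_\eta$.

The Cameron–Martin shifts of $V$ have coordinates $\langle g,\chi_s\rangle$ with $g\in L^2(\mathsf P)$, and

$$|\langle g,\chi_s-\chi_{s'}\rangle|\le C\|g1_{\{\psi_s\ne\psi_{s'}\}}\|\,|s-s'|^{1/2}+C\|g\|\,|s-s'|=o(|s-s'|^{1/2}).$$

These shifts leave $\ell(s)$ unchanged. A Borel set invariant under all Cameron–Martin shifts has probability zero or one (Bogachev, 1998, Section 2.5). Hence $\ell(s)=0$ almost surely for each $s$.

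*Step 3: Covering.* Call a dyadic cube $Q$ of side $2^{-j}$ good if $\operatorname{diam}V(Q)\le\eta2^{-j/2}$. Maximal good cubes have disjoint interiors, so their images have total volume at most $C\eta^{2d}$.

Let $p_J(s)$ be the probability that the level-$J$ cube containing $s$ lies in no good cube. Step 2 gives $p_J(s)\to0$. By Step 1 and Cauchy–Schwarz, the images of these remaining cubes have expected total volume at most $C\int_Ip_J(s)^{1/2}ds$, which tends to zero. Letting $\eta\downarrow0$ completes the proof. ∎

**Lemma 3 (Stocks near the cutoff).** *Fix a month and $\theta\in\Theta$.*

*(a) The stock ranked $i$ places above (or below) the cutoff stock has a score within $x$ of $\hat\kappa^H$ with probability at most $(nLx)^i/i!$.*

*(b) Let $v\perp\theta$ be a unit vector and $0<\delta\le\gamma$. With probability at least $1-Ce^{-cn\delta}$, there are at least $cn\delta$ disjoint pairs $(l,j)$ with*

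$$\hat\kappa^H+c\delta<s_l<\hat\kappa^H+\delta,\qquad \hat\kappa^H-\delta<s_j<\hat\kappa^H,\qquad v^\top(z_j-z_l)>2\gamma .$$

*(c) If $\theta'=\theta\cos\vartheta+v\sin\vartheta$ with $0<\vartheta\le\pi$, and $\delta=\gamma\vartheta/\pi$, then $\theta'$ ranks $j$ above $l$ in each such pair.*

*Proof.* (a) After the probability integral transform, the gap has the law of the $i$th smallest of $n$ uniforms. It is at most $Lx$ with probability at most $\binom ni(Lx)^i$.

(b) Outside an event of probability $Ce^{-cn}$, A3 applies at $\kappa=\hat\kappa^H$. Given $\hat\kappa^H$, the stocks above and below it are i.i.d. samples from the two conditional laws. Removing scores within $\gamma\delta/(2L)$ of the cutoff from the first set in A3 leaves mass at least $\gamma\delta/2$. Apply Chernoff's bound to the two counts.

(c) The new score difference is $(s_j-s_l)\cos\vartheta+v^\top(z_j-z_l)\sin\vartheta$. For $\vartheta\le\pi/2$, it exceeds $-2\delta+4\gamma\vartheta/\pi>0$. For $\vartheta>\pi/2$, the first term is positive and the second is nonnegative. ∎

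## B Proofs of the main results

Let $\nu$ be the uniform probability measure on $\Theta$. Double integrals are taken against $\nu\otimes\nu$, and $\vartheta$ is the angle between $\theta$ and $\theta'$.

### Proof of Theorem 1

Part 1 follows from (A.1) and Lemmas 1 and 2, since $\min_\Theta|Y|>0$ almost surely. Now let $m<2d$.

*Upper bound.* Work on the event $\max|z_{l,t}|\le R_n$. Cover $\Theta$ by $C(nR_n)^d$ balls of radius $1/(nR_n)$ centered in $\Theta$. Within a ball, scores and cutoffs differ from their values at the center by at most $1/n$. Only stocks within $2/n$ of a cutoff at the center can enter or leave that leg.

Let $N_0$ count these stocks over all months and both legs. Lemma 3(a) and Hölder's inequality give $\mathbb E2^{N_0}\le C$. The number of distinct weight sequences is therefore $O_P((nR_n)^d)$. Given the features, each satisfies $\mathbb P(G^n/|Y^n|>x)\le Cx^{-m}$. A union bound yields $S_n^{\rm hard}=O_P((nR_n)^{d/m})$.

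*Lower bound.* We use an approximate occupation density (Geman and Horowitz, 1980). Let

$$g_\eta(y)=(1+\eta^{-2})^{m/2}e^{-|y|^2/(2\eta^2)}.$$

Suppose $N_1,N_2$ are jointly Gaussian, each standard in $\mathbb R^m$, with cross-covariance $\Gamma$. Then $\mathbb Eg_\eta(N_1)=1$ and

$$\mathbb E\,g_\eta(N_1)g_{\eta'}(N_2)=\det\Big(I-\frac{\Gamma\Gamma^\top}{(1+\eta^2)(1+\eta'^2)}\Big)^{-1/2}.\tag{B.1}$$

This follows by adding independent $N(0,\eta^2I)$ and $N(0,\eta'^2I)$ vectors and evaluating the joint density at zero.

Fix $\lambda\ge1$ and set

$$\eta=\lambda n^{-d/m},\qquad Z_n=\int g_\eta(Y^n(\theta))\,\nu(d\theta),$$

so that $\mathbb EZ_n=1$. Given the features, $Y^n(\theta)$ and $Y^n(\theta')$ have cross-covariance $U^\top\operatorname{diag}(\hat\xi_t)U$, where $\hat\xi_t=e_t(\theta)^\top e_t(\theta')$. The corresponding value $J_n$ of (B.1) satisfies

$$J_n\le C\big(\eta^2+1-\max_t|\hat\xi_t|\big)^{-m/2}.$$

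In each reversed pair of Lemma 3(c), at least one stock changes weight. Each such change adds at least $1/(2k)$ to $|e_t(\theta)-e_t(\theta')|^2=2(1-\hat\xi_t)$. Apply this to $\theta'$ and to $-\theta'$, and put $\bar\vartheta=\min(\vartheta,\pi-\vartheta)$. We obtain

$$\mathbb P\big(1-\max_t|\hat\xi_t|<c\bar\vartheta\big)\le Ce^{-cn\bar\vartheta}.$$

This exceptional event contributes at most

$$C\eta^{-m}\int_0^\infty\vartheta^{d-1}e^{-cn\vartheta}d\vartheta\le C\lambda^{-m}$$

to $\mathbb EZ_n^2=\iint\mathbb EJ_n$. Off that event, $J_n\le C\bar\vartheta^{-m/2}$, which is integrable because $m<2d$. Since $\hat\xi_t\to\xi$ in probability, dominated convergence gives

$$\limsup_n\mathbb EZ_n^2\le\mathcal E+C\lambda^{-m},\qquad \mathcal E=\iint(1-\xi^2)^{-m/2}<\infty .\tag{B.2}$$

It remains to control the numerator. For almost every $\theta$, we have $\widehat{\rm SR}(-\theta)=-\widehat{\rm SR}(\theta)$. Hence, on $\{S_n^{\rm hard}<b/\eta\}$, the variable $Z_n$ equals

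$$Z_n'=\int g_\eta(Y^n)\,1\{|G^n|<b|Y^n|/\eta\}\,d\nu .$$

Under the measure tilted by $g_\eta$, the vector $Y^n(\theta)$ is centered normal with covariance at most $\eta^2I$, and $G^n(\theta)$ remains an independent standard normal. Thus $\mathbb EZ_n'\le b\sqrt m$. For each $\delta>0$,

$$\mathbb P(S_n^{\rm hard}<b/\eta)\le\mathbb P(Z_n\le\delta)+b\sqrt m/\delta.\tag{B.3}$$

The Paley–Zygmund inequality gives $\mathbb P(Z_n>1/2)\ge1/(4\mathbb EZ_n^2)$. Taking $\delta=1/2$ and $b$ small completes the proof. ∎

### Proof of Theorem 2

Part 1 again follows from Lemmas 1 and 2. Let $d<m<2d$ and $\eta_*=h^{d/(2(m-d))}$. Then

$$(\eta_*\sqrt h)^d=\eta_*^m,\qquad \eta_*\le\sqrt h.$$

Uniform convergence of halfspace frequencies and the density bound give $c_1>0$ and feature events $\mathcal R_n$ of probability tending to one with the following property. For all $t$ and $\theta$, we have $\hat\kappa^H-\hat\kappa^L\ge c_1$, and the top $\lfloor k/2\rfloor$ scores exceed $\hat\kappa^H+c_1$. Call these stocks *deep*. On $\mathcal R_n$, their weights are at least $1/(2n)$. All weights are at most $2/k$ in absolute value, so $c\le|e_t(\theta)|\le C$. We work on $\mathcal R_n$.

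*Step 1: Upper bound.* Let $\eta=\eta_*/x$ with $x\ge1$. Consider a ball of radius $\eta\sqrt h\le h$ around $\theta_0\in\Theta$. By (A.2), the mask $M_l^H$ has Lipschitz constant $Ch^{-1}e^{-c|s_l-\hat\kappa^H|/h}$ on this ball, with scores evaluated at $\theta_0$. Normalizing the masks gives

$$|e_t(\theta)-e_t(\theta')|\le\frac{\Lambda|\theta-\theta'|}{\sqrt h},\qquad \Lambda^2=\frac C\tau\sum_{t,l}\Big(e^{-c|s_{l,t}-\hat\kappa_t^H|/h}+e^{-c|s_{l,t}-\hat\kappa_t^L|/h}\Big).$$

By Lemma 3(a), the stock $i$ places from a cutoff lies within $i/(2eLn)$ of it with probability at most $2^{-i}$. Its term in the sum therefore has $L^j$ norm at most $e^{-ci/\tau}+2^{-i/j}$. Since $\tau\ge\tau_0$, every moment of $\Lambda$ is bounded.

We now condition as in Biermé et al. (2009). Given the features, write

$$X_t^n(\theta)=\alpha_t(\theta)X_t^n(\theta_0)+X_t^\perp(\theta),$$

where $X^\perp$ is independent of $X^n(\theta_0)$. On the ball, $|\alpha_t-1|\le C\Lambda\eta$. Dudley's bound and Gaussian concentration give $\mathbb E[\sup|X^\perp|^m\mid z]\le C(\Lambda\eta)^m$.

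Suppose $\sup_\Theta|X^n|\le B_0$ and $|Y^n|\le\eta$ somewhere on the ball. Then

$$|Y^n(\theta_0)|\le\eta+CB_0\Lambda\eta+\sup|X^\perp|.$$

The conditional density of $Y^n(\theta_0)$ is bounded, so this has probability at most $C_{B_0}\eta^m$. Summing over $C(\eta\sqrt h)^{-d}$ balls gives $C_{B_0}x^{-(m-d)}$. Since $\sup|X^n|=O_P(1)$, it follows that $S_n^{\rm soft}=O_P(1/\eta_*)$.

*Step 2: From masks to portfolios.* For the lower bound, restrict $\theta,\theta'$ to a fixed, sufficiently small cap $\Theta_1\subset\Theta$. Let $\Delta_t=\operatorname{dist}(e_t(\theta'),\mathbb Re_t(\theta))$.

Suppose that $N_0\le k/2$ stocks with scores within $c_1/10$ of $\hat\kappa^H(\theta)$ each change their mask $M^H$ by at least $b\ge c\vartheta$. We claim that

$$\Delta_t^2\ge cN_0b^2/n.\tag{B.4}$$

Put $\tilde w=M^H-(\Sigma^H/\Sigma^L)M^L$, whose entries are bounded by some $C_0$. These stocks and the deep stocks stay a fixed distance above the lower cutoff throughout $\Theta_1$. By (A.2), their $M^L$ terms change by at most $Ch^{-1}e^{-c/h}\vartheta=o(\vartheta)$. For deep stocks, the same holds for $M^H$, and $\tilde w_l\ge1/2$.

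Consider $\tilde w(\theta')-\alpha\tilde w(\theta)$. If $|1-\alpha|\le b/(2C_0)$, its entries at the $N_0$ stocks have size at least $b/4$. Otherwise its deep entries have size at least $cb$. In either case its squared norm is at least $cN_0b^2$. Since $e_t=\sqrt{k/2}\,\tilde w/\Sigma^H$, (B.4) follows.

*Step 3: Separation.* Fix a large constant $\lambda$. Call $\theta$ *good* if, for every month and every unit $v\perp\theta$, there are at least $c\lambda\tau$ disjoint pairs with scores within $\lambda h$ of $\hat\kappa^H$ and $v^\top(z_j-z_l)>\gamma$. Apply Lemma 3(b) with $\delta=\lambda h$ to a finite net of directions. For large $\lambda$, this gives $\mathbb P(\theta\text{ good})\ge1/2$.

For such a pair, $h(y_l-y_j)=D(\theta)(s_l-s_j)$. The divided difference $D$ of $\Psi_\theta$ lies in $[c,C]$ and is $C$-Lipschitz in $\theta$. With $\theta'=\theta\cos\vartheta+v\sin\vartheta$, we get

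$$h\big[(y_l-y_j)(\theta)-(y_l-y_j)(\theta')\big]\ge c\gamma\vartheta-C\lambda h\vartheta\ge c\vartheta .$$

One of $y_l,y_j$ therefore moves by at least $c\vartheta/h$, starting from $[-C\lambda,C\lambda]$. Its mask moves by at least $c\min(1,\vartheta/h)$. By (B.4), for good $\theta$,

$$\Delta_t^2\ge c\min(h,\vartheta^2/h).\tag{B.5}$$

For $\vartheta\ge h$, also use the pairs in Lemma 3(c). They satisfy $M_l^H-M_j^H\ge c$ at $\theta$ and $M_l^H\le M_j^H$ at $\theta'$. Hence (B.4) gives $\Delta_t^2\ge c\vartheta$ outside an event of probability $Ce^{-cn\vartheta}$. Let $\Delta=\min_t\Delta_t$. Using (B.5) on the exceptional event, and $n\vartheta\ge\tau_0\vartheta/h$, we obtain

$$\mathbb E\big[\Delta^{-m};\ \mathcal R_n,\ \theta\text{ good}\big]\le C\vartheta^{-m/2}+Ch^{-m/2}e^{-cn\vartheta}\le C\vartheta^{-m/2}.\tag{B.6}$$

*Step 4: Second moment.* Let

$$Z=1_{\mathcal R_n}\,\nu\{\theta\in\Theta_1:\ \theta\text{ good},\ |Y^n(\theta)|\le\eta_*,\ G^n(\theta)\ge1\}.$$

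Since $c\le|e_t|\le C$, we have $\mathbb EZ\ge c\eta_*^m$. Given the features and $X^n(\theta)$, the covariance of $Y^n(\theta')$ is at least $\Delta^2I$. Therefore (B.5) and (B.6) imply

$$\mathbb EZ^2\le C\eta_*^m\Big[\int_0^h\vartheta^{d-1}\min\Big(1,\frac{\eta_*\sqrt h}{\vartheta}\Big)^md\vartheta+\eta_*^m\int_h^1\vartheta^{d-1-m/2}d\vartheta\Big].$$

The first integral is at most $C(\eta_*\sqrt h)^d=C\eta_*^m$ because $m>d$. The second is bounded because $m<2d$. Thus $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c$. On that event, $S_n^{\rm soft}\ge1/\eta_*$. ∎

### Proof of Theorem 3

The case $T\ge2p-1$ follows from Theorem 1. Let $m\le2p-3$, let $\kappa$ be the upper $q$-quantile of $N(0,1)$, and write $\rho=\theta^\top\theta'=\sin\phi$ with $|\phi|\le\pi/2$. The covariance $\xi$ is an odd function of $\rho$.

*Step 1: A correlation inequality.* For standard normals $N_1,N_2$ with correlation $\sin\phi$, Plackett's identity reads

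$$\frac{d}{d\phi}\mathbb P(N_1>\kappa,N_2>\kappa)=\frac1{2\pi}e^{-\kappa^2/(1+\sin\phi)}.\tag{B.7}$$

Hence

$$\frac{d\xi}{d\phi}=D(\rho):=\frac{e^{-\kappa^2/(1+\rho)}+e^{-\kappa^2/(1-\rho)}}{2\pi q},\qquad a:=D(0)=\frac{e^{-\kappa^2}}{\pi q}.$$

We have $a<2/\pi$. At $q=1/10$, this follows from $\kappa^2>1.28^2>\log5$. It extends to smaller $q$ because the normal hazard rate is at most $\kappa+1/\kappa<2\kappa$, so $a$ decreases in $\kappa$.

On $(0,1)$, the sign of $D'$ is the sign of

$$\frac{2\kappa^2\rho}{1-\rho^2}-2\log\frac{1+\rho}{1-\rho}=\rho\sum_{j\ge0}\Big(2\kappa^2-\frac4{2j+1}\Big)\rho^{2j}.$$

The last sum increases in $\rho$. Thus $D$ either increases throughout or first decreases and then increases. Since $D(0)<2/\pi$, the function $D-2/\pi$ changes sign at most once, from negative to positive. As $\xi-2\phi/\pi$ vanishes at $\phi=0$ and $\phi=\pi/2$, we conclude that $|\xi|\le2|\phi|/\pi$.

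Euler's product $\cos\phi=\prod_{j\ge0}\big(1-4\phi^2/((2j+1)^2\pi^2)\big)$ now gives

$$1-\xi^2\ge1-4\phi^2/\pi^2\ge e^{b_0\phi^2}\cos\phi,\qquad b_0=\tfrac12-\tfrac4{\pi^2}>0.\tag{B.8}$$

The same bound holds for $1-a^2\rho^2$.

*Step 2: The second moment for large $p$.* Under $\nu\otimes\nu$, the density of $\phi$ is at most $C\sqrt p\cos^{p-2}\phi$. Since $m/2\le p-3/2$, (B.8) bounds the integrands of $\mathcal E$ and of

$$\mathcal E_0=\iint(1-a^2\rho^2)^{-m/2}$$

by $C\sqrt p\,(\cos\phi)^{-1/2}e^{-b_0(p-3/2)\phi^2}$ with respect to $d\phi$. The range $|\phi|>\pi/4$ contributes an exponentially small amount. On the rest, substitute $\phi=y/\sqrt p$ and use $\xi^2-a^2\rho^2=O(\phi^4)$. Dominated convergence gives, uniformly in $m\le2p-3$,

$$\mathcal E-\mathcal E_0\to0,\qquad \mathcal E_0\le C_*,\qquad \iint\rho^2(1-a^2\rho^2)^{-m/2}\le C_*/p,\tag{B.9}$$

where $C_*$ does not depend on $p$ or $T$.

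*Step 3: Comparison with linear portfolios.* In the spirit of Robinson and Wormald (1994), we find a simpler variable that accounts for the variance of $Z_n$.

Let $\mathbf z_t$ be the $n\times p$ feature matrix, and put

$$\zeta_t=(\mathbf z_t^\top\mathbf z_t)^{-1/2}\mathbf z_t^\top\varepsilon_t,\qquad A=U^\top(\zeta_1,\dots,\zeta_T)^\top.$$

Given the features, $A$ is a standard Gaussian $m\times p$ matrix. Define

$$\mathcal L(A)=\int g_{\eta_0}(A\theta)\,\nu(d\theta),\qquad 1+\eta_0^2=1/a .$$

By (B.1), $\mathbb E\mathcal L=1$ and $\mathbb E\mathcal L^2=\mathcal E_0$. The conditional covariance of $X_t^n(\theta)$ and $\zeta_t^\top\theta'$ converges to $\mathbb E[\psi_\theta(z)z^\top\theta']=\sqrt a\,\rho$. Bounded convergence in (B.1) therefore gives $\mathbb E[Z_n\mathcal L]\to\mathcal E_0$. Together with (B.2), this yields

$$\limsup_n\mathbb E(Z_n-\mathcal L)^2\le\mathcal E-\mathcal E_0+C\lambda^{-m}.$$

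Use Chebyshev's inequality in (B.3), and let $n\to\infty$, then $b\downarrow0$, then $\lambda\to\infty$. We obtain

$$1-\Pi(p,T)\le\mathbb P(\mathcal L\le2\delta)+\delta^{-2}(\mathcal E-\mathcal E_0).\tag{B.10}$$

*Step 4: The lower tail of $\mathcal L$.* We adapt a concentration argument from Talagrand (2003, Chapter 2). In this step, constants do not depend on $p$ or $T$.

Let $\langle\cdot\rangle$ denote averaging over $\theta$ with density $g_{\eta_0}(A\theta)/\mathcal L(A)$, and put $Q=\langle\theta\theta^\top\rangle$. By (B.1) and (B.9), $\mathbb E[\mathcal L^2\|Q\|_F^2]\le C_*/p$. Also, $\mathbb P(\|A\|_{\rm op}>3\sqrt p)\to0$. The Paley–Zygmund and Markov inequalities then show that, for large $C$ and $p$, the set

$$\mathcal A=\{\mathcal L\ge1/2,\ \|Q\|_F^2\le C/p,\ \|A\|_{\rm op}\le3\sqrt p\}$$

has probability at least some $c_0>0$. For $A\in\mathcal A$ and any matrix $E$, Jensen's inequality gives

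$$\log\frac{\mathcal L(A+E)}{\mathcal L(A)}\ge-\frac{2\operatorname{tr}(AQE^\top)+\|E\|_F^2}{2\eta_0^2}\ge-C\big(\|E\|_F+\|E\|_F^2\big).$$

By Gaussian isoperimetry, a standard Gaussian matrix lies within Frobenius distance $x$ of $\mathcal A$ with probability at least $\Phi(\Phi^{-1}(c_0)+x)$. Hence $\mathbb P(\mathcal L\le2\delta)\to0$ as $\delta\downarrow0$, uniformly in large $p$ and $m\le2p-3$. Let $p\to\infty$ and then $\delta\downarrow0$ in (B.10). ∎

### Proof of Theorem 4

After rotating the features and recombining the factors, we may take $Bz$ to be the first $K$ coordinates of $z$. Write $\theta=(u,v)\in\mathbb R^K\times\mathbb R^{p-K}$, and now let $X_t^n=e_t^\top r_t$.

Center each leg's sum using $\mathbb E[z1\{\theta^\top z>x\}]=\varphi(x)\theta$, where $\varphi$ is the normal density. This gives

$$X_t^n(\theta)=\sqrt n\,\hat a_t(\theta)F_t^\top u+W_t^n(\theta),\qquad \hat a_t=\sqrt{\frac{n}{2k}}\big(\varphi(\hat\kappa_t^H)+\varphi(\hat\kappa_t^L)\big).$$

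Apply the argument of Lemma 1 to the class $(F_t^\top Bz+\varepsilon)1_H(z)$. It shows that $\hat a_t\to a_0=2\varphi(\kappa)/\sqrt{2q}>0$ uniformly, and that $W^n$ converges weakly to a continuous Gaussian field $W$. By the almost sure representation theorem, we may assume uniform almost sure convergence.

On the factor-neutral sphere $u=0$, the score is independent of $Bz$. Hence $W(0,v)=\Omega X(v)$, where $\Omega=\operatorname{diag}(\sqrt{1+|F_t|^2})$ and $X$ is the pure-noise limit field with $p-K$ features.

Let $\mathcal V=\operatorname{span}(\mathbf 1,F)$, and let $\mathcal Z$ be the event that $W(0,v)\in\mathcal V$ for some unit $v$. Let $Y$ collect the coordinates of $X$ in an orthonormal basis of $(\Omega^{-1}\mathcal V)^\perp$. It consists of $T-K-1$ independent copies of the field, and $\mathcal Z$ is the event that $Y$ has a zero.

If $T-K\ge2(p-K)-1$, Lemma 2 gives $\mathbb P(\mathcal Z)=0$. Otherwise, Lemma 1 and Theorem 1 give $\mathbb P(\mathcal Z)\ge\Pi(p-K,T-K)>0$, since divergence in the pure-noise model requires a zero of its limit field. When $T=K+1$, the event $\mathcal Z$ is certain.

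*Off $\mathcal Z$, the maximum is bounded.* Take any sequence $\theta_n=(u_n,v_n)$ and pass to subsequences. If $\sqrt n|u_n|\to\infty$, then $X^n(\theta_n)/(\sqrt n|u_n|)\to a_0Fu_*$ for some unit $u_*$. Otherwise, $X^n(\theta_n)\to a_0Fu_*+W(0,v)$ for some $u_*$ and unit $v$. Neither limit is a multiple of $\mathbf 1$, so the Sharpe ratios remain bounded.

*On $\mathcal Z$, it diverges.* Choose a zero $v$ as a measurable function of $Y$, and write

$$W(0,v)=\mu_*\mathbf 1-a_0Fu_*.$$

The component of $X$ in $\Omega^{-1}\mathcal V$ is independent of $Y$ and nondegenerate at each point. Hence $\mu_*\ne0$ almost surely. For $\theta_n\propto(u_*/\sqrt n,v)$, we have $X^n(\pm\theta_n)\to\pm\mu_*\mathbf 1$. Therefore $S_n^{\rm hard}\to\infty$. ∎

### Proof of Proposition 1

In the Gaussian case, (B.7) gives A2. Independence of $\theta^\top z$ and $v^\top z$ gives A3 with $\beta=0$.

In the additive case, consider the cap around $\theta_0=(1,0,\dots,0)$. The other cap is treated identically. On a small cap, the score increases in $x_N$ at a rate between $1/2$ and $3/2$, so its density is bounded. If $|z|\le R$, changing $\theta$ by $\delta$ moves scores and quantiles by at most $R\delta$. This proves A2.

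Let $\kappa_0$ be the upper cutoff of $\sum_ix_i$, and let $\mathcal S=\{x\in(0,1)^N:\sum_ix_i=\kappa_0\}$. We claim that $g=v^\top z$ is nonconstant on $\mathcal S$ for every unit $v\perp\theta_0$.

Suppose otherwise, and label the noninteracting characteristics $N-2,N-1,N$. Transfer small amounts $b,b'$ from $x_N$ to $x_{N-2},x_{N-1}$ and take the mixed difference. The main effect $g_N$ satisfies

$$g_N(x_N-b-b')-g_N(x_N-b)-g_N(x_N-b')+g_N(x_N)=0.$$

Every $x_N\in(0,1)$ occurs on $\mathcal S$, so the continuous function $g_N$ is affine, with some slope $\alpha$. Then $\tilde g=g-\alpha\sum_ix_i$ does not depend on $x_N$. It is constant on the open slab $\kappa_0-1<\sum_{i<N}x_i<\kappa_0$.

Because $2\le\kappa_0\le N-2$, every pair of values $(x_i,x_j)\in(0,1)^2$ occurs in this slab. All local mixed differences of each interaction therefore vanish, so $\tilde g$ is additive. The local first differences of its main effects then vanish as well. Thus $\tilde g$ is constant on the cube, contradicting linear independence.

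For each unit $v_0\perp\theta_0$, now choose $y,y'\in\mathcal S$ with $v_0^\top z(y)<v_0^\top z(y')$, and let $\beta$ be the midpoint of these values. Take $(\theta,v,\kappa)$ near $(\theta_0,v_0,\kappa_0)$ and $\gamma$ small. Then $v^\top z<\beta-\gamma$ on a fixed small box around $y$, and $v^\top z>\beta+\gamma$ on one around $y'$.

Along each $x_N$-segment of either box, the score crosses $[\kappa-\gamma,\kappa+\gamma]$ at a rate of at most $3/2$. Both probabilities in A3 are therefore at least $c\delta$. Compactness of the set of directions $v_0$ makes the constants uniform. Finally, shrinking the cap and $\gamma$ forces every admissible $\kappa$ to be near $\kappa_0$. ∎
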